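# A SHORT PROOF OF THE APPROXIMATION BOUND FOR FUNCTIONS OVER HIGH-DIMENSIONAL SPHERES VIA RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suh, Zhou and Huo (2023) bound the uniform error of deep ReLU networks on the Sobolev space $W^r_\infty(\mathcal S^{d-1})$, with a constant independent of $d$ and $r$. We give a short proof of their bound. We truncate the heat-semigroup formula for $(\mathcal I-\Delta)^{-r/2}$, write the resulting kernel as an average of ReLUs by Taylor's formula, and sample. One hidden layer does all the work, and one of the three error terms disappears.

The proof covers $r\le d$, which contains the range $r\le(3d-2)/4$ of the original argument. It covers every $r>0$ when the exponent $\alpha$ in their theorem is at most $1/2$. Some restriction is unavoidable: for $\alpha>1/2$, we show that the printed statement is true below the ratio $r/d=\frac34+\frac3{8\alpha}$ and false above it. With one exponent corrected, it holds for all $r$ and $\alpha$.

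## 1 INTRODUCTION

Approximation rates for neural networks usually contain constants that depend on the input dimension $d$ in an unspecified way. Such rates say little when $d$ grows. The main theorem of Suh et al. (2023), their Theorem 3.1, addresses this for functions of smoothness $r$ on the sphere $\mathcal S^{d-1}$. It prescribes the width, depth and sparsity of a network through three integers $m,N,M$, where $N\le d^\alpha+1$ and $0<\alpha<1$, and gives an error bound explicit in all parameters.

Their argument passes through polynomials, which a deep network must then emulate. We show that this passage can be omitted. Table 1 compares the two proofs.

| Step | Suh et al. (2023) | This paper |
|---|---|---|
| Smoothing | Jackson inequality, needed uniformly in $d$ and $r$ | Heat flow does not increase $\lVert\cdot\rVert_\infty$ |
| Kernel estimate | Stirling estimates for dimensions and Gegenbauer coefficients | One generating function |
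| Sampling | Hilbert-space concentration and a Sobolev embedding | Symmetrization and contraction |
| Network | Subnetworks for squares, products and monomials | Each sample is one neuron |

Table 1: Ingredients of the two proofs.

### 1.1 PAPER ROAD MAP AND CONTRIBUTIONS

Section 2 fixes notation. Theorem 3.1 gives a bound for all $r>0$, in the architecture of Suh et al. and with an absolute constant. For $r\le d$ it is their bound with the third error term removed. Its complete proof is Appendix A.

Their theorem is printed for all $r>0$, although their discretization lemma assumes $r\le(3d-2)/4$. In that generality the theorem is false. Proposition 3.2, proved in Appendix B, determines where it holds, apart from one critical ratio $r/d$.

The only outside results we use are the classical facts in Subsection 2.2 and the two inequalities in Appendix C. We do not revisit the regression results of Suh et al.

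### 1.2 RELATED WORKS

***Zonal kernels.*** Fang et al. (2020) write a smoothed version of $f$ as the integral of a zonal kernel against $(\mathcal I-\Delta)^{r/2}f$, and then sample the integral. Suh et al. follow this scheme. We keep this form of representation and change the kernel.

***Smoothing and sampling neurons.*** Sampling from an integral representation goes back to Maurey (see Pisier, 1981) and Barron (1993). Bach (2017) and Yang & Zhou (2023) combine it with smoothing on the sphere, and their method is the closest to ours. Our sampling step is the standard argument found in Proposition 2.2 of Yang & Zhou. Bailey et al. (2019) use Gaussian smoothing in $\mathbb R^d$ for a similar purpose. Taylor's formula is a known source of ReLU representations (Klusowski & Barron, 2018; Lee, 2026).

***Heat kernels.*** The semigroup formula for Bessel potentials is classical (Stein, 1970, Chapter V). So is the fact that differentiating a zonal kernel raises the dimension by two; see Yu & Zhao (2018) for its heat-kernel form.

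***Narrow networks.*** Our counterexample uses the familiar observation that a narrow first layer ignores some input directions. See Johnson (2018) and, on the sphere, Chen et al. (2026).

***Comparisons.*** Bach and Yang & Zhou invert the spherical ReLU transform, which requires the Gegenbauer coefficients of the ReLU. Their constants depend on $d$. Mhaskar & Mao (2023) obtain constants polynomial in $d$, for functions already given as integrals of neurons. Our contribution is a smoothing for which both the error and the size of the ReLU representation are bounded in a few lines, explicitly in $d$ and $r$. We know of no other reproof of the theorem of Suh et al.

## 2 PRELIMINARY DEFINITIONS

Throughout, $d\ge2$ and $\sigma(u)=\max\{u,0\}$.

### 2.1 DEFINITION OF THE NETWORK CLASS

Write $\sigma_{\mathbf v}(\mathbf z)=\sigma(\mathbf z-\mathbf v)$, applied coordinatewise. A network with $L$ hidden layers is a function

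$$\tilde f(\mathbf x)=W_L\sigma_{\mathbf v_L}W_{L-1}\cdots W_1\sigma_{\mathbf v_1}W_0\mathbf x,\qquad \mathbf x\in\mathcal S^{d-1}.\tag{1}$$

Its active parameters are the nonzero entries of all the $W_j$ and $\mathbf v_j$. For positive integers $m,N,M$, let $\mathcal F_{m,N,M}$ be the class used by Suh et al. It has width vector $(d,22NM,\dots,22NM,1)$, depth $L$, and at most $\mathcal N$ active parameters, where

$$L=(m+4)\lceil\log_2(2N)\rceil,\qquad \mathcal N=M\big(2d+404N(m+3)+2N+4\big)+1.\tag{2}$$

### 2.2 DEFINITION OF THE SOBOLEV SPACE

Let $\rho$ be the uniform probability measure on $\mathcal S^{d-1}$ and $\Delta$ the Laplace–Beltrami operator. On spherical harmonics of degree $k$, the operator $-\Delta$ has eigenvalue $\lambda_k=k(k+d-2)$. The orthogonal projection $\mathbf{Proj}_k$ onto these harmonics has kernel $Z^d_k(\langle\mathbf x,\mathbf y\rangle)$ with respect to $\rho$, where $Z_k^d$ is a polynomial of degree $k$. For $|u|\le1$ and $0\le z<1$,

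$$|Z_k^d(u)|\le Z_k^d(1),\qquad \sum_{k\ge0}Z_k^d(u)z^k=\frac{1-z^2}{(1-2uz+z^2)^{d/2}}.\tag{3}$$

The second formula is the expansion of the Poisson kernel. See Dai & Xu (2013, Chapters 1–2) for these facts.

For $t>0$, the heat operator $P_t=\sum_ke^{-\lambda_kt}\mathbf{Proj}_k$ has a nonnegative kernel of mass one (Davies, 1989, Chapter 5). Hence

$$\|P_tF\|_\infty\le\|F\|_\infty.\tag{4}$$

For $r>0$, put $(\mathcal I-\Delta)^{r/2}=\sum_k(1+\lambda_k)^{r/2}\mathbf{Proj}_k$. The space $W^r_\infty=W_\infty^r(\mathcal S^{d-1})$ consists of the functions with

$$\|f\|_{W^r_\infty}:=\|(\mathcal I-\Delta)^{r/2}f\|_\infty<\infty.$$

## 3 APPROXIMATION ERROR

Given $d,r,N$, set

$$A(s):=\Big(\frac6{\pi e}\Big)^{\frac d4}d^{\,N+\frac{3d-4r-2}8}\,(2N+1)^{\frac{3d-4s}4}.\tag{5}$$

For $N\le d^\alpha+1$, Theorem 3.1 of Suh et al. asserts that each $f\in W^r_\infty$ admits $\tilde f\in\mathcal F_{m,N,M}$ with

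$$\|f-\tilde f\|_\infty\le C\|f\|_{W^r_\infty}\max\Big\{N^{-r},\ \frac{A(r)}{\sqrt M},\ d^{2N}\big(\log_2(2N)\big)^22^{-2m}\Big\}.\tag{6}$$

We prove the following.

**Theorem 3.1** *There is an absolute constant $C$ with the following property. Suppose that $r>0$, that $0<\alpha<1$, and that $m,N,M$ are positive integers with $N\le d^\alpha+1$. Then each $f\in W_\infty^r(\mathcal S^{d-1})$ admits $\tilde f\in\mathcal F_{m,N,M}$ with*

$$\|f-\tilde f\|_\infty\le C\|f\|_{W^r_\infty}\max\Big\{N^{-r},\ \frac{A(\min\{r,d\})}{\sqrt M}\Big\}.\tag{7}$$

*In particular, (6) holds whenever $r\le d$.*

The proof is in Appendix A, and its idea is as follows. With $F=(\mathcal I-\Delta)^{r/2}f$, the function $f$ is the average of $P_tF$ over a Gamma-distributed time $t$. Let $g$ be the contribution of the times $t\ge\tau$. Then

$$\|f-\tilde f\|_\infty\le\underbrace{\|f-g\|_\infty}_{\textbf{(I)}}+\underbrace{\|g-\tilde f\|_\infty}_{\textbf{(II)}}.\tag{8}$$

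Term (I) is controlled by the probability that $t<\tau$, which does not involve $d$. The function $g$ has a smooth zonal kernel, so it is an affine function plus an average of neurons. Term (II) is the error of sampling $M$ of them.

### 3.1 COMPARISON WITH SUH ET AL. (2023)

The range $r\le d$ includes every $r$ allowed in their Lemma D.1.4. For large $d$, it also includes both regimes of their Corollary 3.3.

The third term of (6) is the cost of emulating polynomials. It is absent from (7) because our sampled function is already a network. Its first hidden layer uses $M+2$ neurons, and the later layers only pass the value along.

We use none of their lemmas, and one of them could not be used as stated. Their Proposition D.1.3, the source of the factor $(6/\pi e)^{d/4}$, gives $1\le c_0(6/\pi e)^{d/4}$ when applied to $f\equiv1$. This fails for large $d$. The factor can nevertheless be kept in (7), because (5) has a spare factor $d^{d/8}$ that absorbs any exponential in $d$. This makes our absolute constant very large, so the explicit bound (10) below is the better one for numerical use.

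### 3.2 THE PRINTED BOUND WHEN $r>d$

**Proposition 3.2** *Let $\kappa_\alpha=\frac34+\frac3{8\alpha}$. In the setting of Theorem 3.1:*

*(i) If $\alpha\le\frac12$, then (6) holds for all $r>0$, with an absolute constant.*

*(ii) If $\alpha>\frac12$ and $\kappa<\kappa_\alpha$, then (6) holds for all $r\le\kappa d$, with a constant depending only on $\alpha$ and $\kappa$.*

*(iii) If $\alpha>\frac12$ and $\kappa>\kappa_\alpha$, then (6) fails for $r\ge\kappa d$. Precisely, given any $C$, for all large $d$ and all $r\ge\kappa d$ there are admissible $m,N,M,f$ for which no $\tilde f\in\mathcal F_{m,N,M}$ satisfies (6).*

The proof is in Appendix B. For example, when $\alpha>\frac12$ the printed bound holds for $r\le9d/8$ and fails for $r\ge3d/2$.

## 4 AN OPEN QUESTION

For $\alpha>\frac12$, Proposition 3.2 leaves open the window $r=(\kappa_\alpha+o(1))d$. There the powers $d^{cd}$ cancel, and the exponential factors that we discard begin to matter. Where in this window does (6) stop being true?

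## A PROOF OF THEOREM 3.1

By scaling, we may assume $\|f\|_{W^r_\infty}=1$.

### A.1 ERROR BOUNDS FOR (I) AND (II)

**Proposition A.1** *For every $\tau>0$ and integer $M\ge1$ there is a function*

$$S(\mathbf x)=c_0+\langle\mathbf w,\mathbf x\rangle+\sum_{i=1}^Mc_i\,\sigma(\langle\mathbf x,\mathbf y_i\rangle-b_i)\tag{9}$$

*such that*

$$\|f-S\|_\infty\le\frac{\tau^{r/2}}{\Gamma(\frac r2+1)}+\frac{16\,d(d+2)}{(2d+1)^{r/2}\sqrt M}\Big(1+\frac1{\tau d}\Big)^{d+4}.\tag{10}$$

*Proof.* **Step 1: Truncation.** Let $F=(\mathcal I-\Delta)^{r/2}f$, so that $|F|\le1$. Let $\nu(dt)=t^{r/2-1}e^{-t}\,dt/\Gamma(r/2)$ on $(0,\infty)$. Since $\int e^{-\lambda t}\nu(dt)=(1+\lambda)^{-r/2}$, comparing projections gives

$$f=\int_0^\infty P_tF\,\nu(dt).$$

Put $g=\int_\tau^\infty P_tF\,\nu(dt)$. By (4),

$$\|f-g\|_\infty\le\nu\big((0,\tau)\big)\le\frac{\tau^{r/2}}{\Gamma(\frac r2+1)}.$$

**Step 2: The kernel.** We have $g(\mathbf x)=\int K(\langle\mathbf x,\mathbf y\rangle)F(\mathbf y)\,\rho(d\mathbf y)$, where

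$$K=\sum_{k\ge0}a_kZ_k^d,\qquad a_k=\int_\tau^\infty e^{-\lambda_kt}\,\nu(dt).$$

Put $z=e^{-\tau d}$. For $j\ge0$ we have $\lambda_{j+2}=(j+2)(j+d)\ge jd+2d$, and therefore

$$0\le a_{j+2}\le z^j(2d+1)^{-r/2}.$$

Differentiating the generating function in (3) twice in $u$ and comparing coefficients gives

$$(Z^d_{j+2})''=d(d+2)\,Z_j^{d+4}.$$

By (3) in dimensions $d$ and $d+4$, the series for $K$ and its twice differentiated series converge uniformly on $[-1,1]$. Thus $K\in C^2[-1,1]$, and

$$|K''|\le\frac{d(d+2)}{(2d+1)^{r/2}}\cdot\frac{1-z^2}{(1-z)^{d+4}}\le\frac{d(d+2)}{(2d+1)^{r/2}}\Big(1+\frac1{\tau d}\Big)^{d+4}=:H.$$

The last inequality uses $(1-z)^{-1}=1+(e^{\tau d}-1)^{-1}\le1+(\tau d)^{-1}$.

**Step 3: Sampling.** For $|u|\le1$, Taylor's formula reads

$$K(u)=K(-1)+K'(-1)(u+1)+\int_{-1}^1K''(b)\,\sigma(u-b)\,db.$$

Let $(\mathbf y,b)$ be uniform on $\mathcal S^{d-1}\times[-1,1]$, and put $h=2F(\mathbf y)K''(b)$. Then $|h|\le2H$, and for some affine function $\ell$,

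$$g(\mathbf x)=\ell(\mathbf x)+\mathbb E\big[h\,\sigma(\langle\mathbf x,\mathbf y\rangle-b)\big].$$

Take $M$ independent copies $(\mathbf y_i,b_i,h_i)$ of this triple, and set

$$S(\mathbf x)=\ell(\mathbf x)+\frac1M\sum_{i=1}^Mh_i\,\sigma(\langle\mathbf x,\mathbf y_i\rangle-b_i).$$

Apply Lemma C.1. Then, conditionally on the sample, apply Lemma C.2 to the $2H$-Lipschitz maps $u\mapsto h_i\sigma(u)$. With independent random signs $\varepsilon_i$, this gives

$$\begin{aligned}\mathbb E\|g-S\|_\infty&\le\frac{8H}M\,\mathbb E\sup_{\mathbf x}\Big|\sum_i\varepsilon_i(\langle\mathbf x,\mathbf y_i\rangle-b_i)\Big|\\&\le\frac{8H}M\Big(\mathbb E\Big\|\sum_i\varepsilon_i\mathbf y_i\Big\|_2+\mathbb E\Big|\sum_i\varepsilon_ib_i\Big|\Big)\le\frac{16H}{\sqrt M},\end{aligned}$$

because each of the last two sums has second moment at most $M$. Some realization of $S$ therefore satisfies $\|g-S\|_\infty\le16H/\sqrt M$. Together with Step 1, this proves (10). $\square$

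### A.2 CONSTRUCTION OF THE NETWORK

We check that every function (9) belongs to $\mathcal F_{m,N,M}$. On the sphere,

$$1=\sigma(0+1),\qquad\langle\mathbf w,\mathbf x\rangle=\sigma(\langle\mathbf w,\mathbf x\rangle+\|\mathbf w\|_2)-\|\mathbf w\|_2.$$

Hence $S$ is a linear combination of $M+2\le22NM$ neurons, which we place in the first hidden layer. The second layer computes $\sigma(S)$ and $\sigma(-S)$. The remaining layers copy these two values, and the output is their difference. All other parameters are zero.

Since $2\le L\le(m+4)N$, the number of active parameters is at most

$$(M+1)d+3(M+2)+2(L-1)\le M\big(2d+2N(m+4)+7\big)\le\mathcal N.$$

We may therefore take $\tilde f=S$.

### A.3 CHOICE OF $\tau$

Take $\tau=(r+2)/(6N^2)$. With $a=r/2$,

$$\Gamma(a+1)\ge\int_{a+1}^\infty t^ae^{-t}\,dt\ge(a+1)^ae^{-a-1}.$$

So the first term of (10) is at most $e(e/3)^aN^{-r}\le eN^{-r}$.

Let $s=\min\{r,d\}$. Since $N\le d^\alpha+1<d+1$, we have $N\le d$. Bernoulli's inequality gives $N^{s/d}\le d^{s/d}\le1+s\le r+2$. Hence

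$$1+\frac1{\tau d}\le1+\frac{6N}{r+2}\le7N^{1-s/d},$$

and (10) yields

$$\|f-\tilde f\|_\infty\le eN^{-r}+32\cdot7^{d+4}d^6\cdot\frac{d^{-r/2}N^{d-s}}{\sqrt M}.\tag{11}$$

In (5), use $6/(\pi e)\ge3/16$, $d^{N-1/4}\ge1$, and $(2N+1)^{3d/4-s}\ge N^{d-s}(3d)^{-d/4}$. These give

$$A(s)\ge2^{-d}d^{d/8}\cdot d^{-r/2}N^{d-s}.$$

Thus (7) holds with

$$C=e+32\cdot7^4\,\sup_{d\ge2}\,d^6\,14^d\,d^{-d/8}<\infty.\qquad\square$$

## B PROOF OF PROPOSITION 3.2

In (i) and (ii), Theorem 3.1 lets us assume $r>d$. We keep the normalization, the network and the value of $\tau$ from Appendix A.

**Proof of (i).** We have $N^2\le(\sqrt d+1)^2<2d+2$. Since $N^2$ is an integer, the ratio $q=N^2/(2d+1)$ is at most $1$. It is at most $2/3$ for all large $d$.

Also $1/(\tau d)\le18/d$, so $(1+1/(\tau d))^{d+4}\le e^{54}$. The second term of (10) is therefore at most

$$32e^{54}d^2q^{r/2}N^{-r}\le32e^{54}d^2q^{d/2}N^{-r}.$$

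The factor $d^2q^{d/2}$ is bounded by an absolute constant, and the first term of (10) is at most $eN^{-r}$. This proves (6).

**Proof of (ii).** Here $d<r\le\kappa d$, $\kappa<3/2$, and $2N+1\le5d^\alpha$. Hence

$$A(r)\ge2^{-d}d^{3d/8-r/2}(5d^\alpha)^{-(\kappa-3/4)d}\ge10^{-d}\,d^{\alpha(\kappa_\alpha-\kappa)d}\,d^{-r/2}.$$

Compare this with (11), where now $s=d$. The claim follows because $d^6\,70^d\,d^{-\alpha(\kappa_\alpha-\kappa)d}$ is bounded in $d$.

**Proof of (iii).** Take $M=1$, $N=\lceil d^\alpha\rceil$ and $n=\lfloor d/2\rfloor$, with $d$ so large that $22N<n$. Let

$$f(\mathbf x)=x_1^2+\dots+x_n^2-x_{n+1}^2-\dots-x_{2n}^2.$$

This is a spherical harmonic of degree two with $\|f\|_\infty=1$. Hence $\|f\|_{W^r_\infty}=(2d+1)^{r/2}$.

Let $\tilde f\in\mathcal F_{m,N,1}$, for any $m$. Its first matrix $W_0$ has rank less than $n$. So $\ker W_0$ contains a unit vector $\mathbf x^+$ supported on the first $n$ coordinates, and a unit vector $\mathbf x^-$ supported on the next $n$. Then $\tilde f(\mathbf x^+)=\tilde f(\mathbf x^-)$, whereas $f(\mathbf x^\pm)=\pm1$. Therefore

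$$\|f-\tilde f\|_\infty\ge1.\tag{12}$$

We now bound the right side of (6). Since $\alpha>1/2$, as $d\to\infty$,

$$\|f\|_{W^r_\infty}N^{-r}=\Big(\frac{2d+1}{N^2}\Big)^{r/2}\longrightarrow0$$

uniformly in $r\ge\kappa d$. Likewise,

$$\|f\|_{W^r_\infty}A(r)\le3^{r/2}d^{N+3d/8}N^{3d/4-r}\le3^{\kappa d/2}\,d^{\,N-\alpha(\kappa-\kappa_\alpha)d}\longrightarrow0,$$

because the middle expression decreases in $r$ and $N=o(d)$. Finally, for fixed $d$ and $r$, the third term of (6) tends to zero as $m\to\infty$.

Given $C$, for all large $d$ and all $r\ge\kappa d$ we can thus choose $m$ so that the right side of (6) is less than $1$. By (12), no network in the class satisfies (6). $\square$

## C USEFUL LEMMAS

Let $\varepsilon_1,\dots,\varepsilon_M$ be independent uniform signs, independent of all other variables.

**Lemma C.1** *[Symmetrization; van der Vaart & Wellner (1996), Lemma 2.3.1] Let $X_1,\dots,X_M$ be i.i.d., uniformly bounded random continuous functions on $\mathcal S^{d-1}$. Then*

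$$\mathbb E\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|_\infty\le2\,\mathbb E\Big\|\sum_i\varepsilon_iX_i\Big\|_\infty.$$

**Lemma C.2** *[Contraction; Ledoux & Talagrand (1991), Theorem 4.12] Let $T\subset\mathbb R^M$ be bounded, and let $\varphi_1,\dots,\varphi_M:\mathbb R\to\mathbb R$ be $B$-Lipschitz with $\varphi_i(0)=0$. Then*

$$\mathbb E\sup_{\mathbf t\in T}\Big|\sum_i\varepsilon_i\varphi_i(t_i)\Big|\le2B\,\mathbb E\sup_{\mathbf t\in T}\Big|\sum_i\varepsilon_it_i\Big|.$$
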